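# A Short Proof of the Regret Bound for Federated Multi-armed Bandits with Fully Distributed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhang et al. [2025a], which bounds the individual and group regrets of the federated bandit algorithm `DRRB-bandit`. We prove it without a confidence interval for any agent and without a Markov chain mixing lemma. One agent's verdict removes an arm for the whole network, and some agent's statistic is always at least the network average. That average is an ordinary random walk, and a single one-sided bound on it gives the theorem. The same walk, with Wald's identity, lowers the leading constant from 16 to 4, which is exact for this algorithm. We also show that one clause of the original statement, the parameter choice $Q=1$ on balanced graphs, is false, and we give a replacement of the right order.

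## 1 INTRODUCTION

In a federated multi-armed bandit (FMAB) problem, $N$ agents face the same $K$ arms but draw rewards from different distributions. They seek the arm whose mean, averaged over all agents, is largest. No agent can find it alone, and each talks only to its neighbors in a graph.

Zhang et al. [2025a] combined round-robin elimination with a consensus estimator. Their Theorem 1 gives individual regret $O(\sum_{i:\Delta_i>0}N^{-1}\Delta_i^{-1}\log T)$, where $\Delta_i$ is the gap of arm $i$ and $T$ is the horizon. The proof expands each estimate in powers of the gossip matrix and applies a quoted mixing lemma. This yields a two-sided confidence interval for every agent, arm and time, which is then inverted to count pulls. The loss of the optimal arm and the group regret are treated in further computations.

That route shows that every agent learns every mean, which is more than the theorem needs. A bad arm leaves as soon as *one* agent objects to it. Since a maximum is at least an average, this happens no later than it would for a central observer who averages the agents' estimates and runs the same test. The argument requires no agreement among the agents. Agreement is needed only to protect the optimal arm, and a one-step induction supplies it.

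Table 1: Analyses of elimination with gossip. The coefficient multiplies $\sum_{i:\Delta_i>0}\log T/(N\Delta_i)$ in the individual regret.

| Analysis | Quantity controlled | Coefficient |
|---|---|---|
| Zhang et al. [2025a] | every agent's estimates, from both sides | 16 |
| Liu et al. [2025] (another algorithm, random graphs) | every agent's estimates, from both sides | 64 |
| Theorem 1 | one random walk per arm, from below | 16 |
| Theorems 2 and 3 | the same walk, at a stopping time | 4 (exact) |

**Related works.** Zhu et al. [2021] studied FMAB with gossip. The confidence-interval analysis of elimination goes back to Even-Dar et al. [2006]. Liu et al. [2025] and Wang and Xu [2026] use agent-by-agent confidence bounds on random graphs. Zhang et al. [2025b], Hu et al. [2026] and Peng [2026] design other algorithms, for limited bandwidth, adversarial rewards and changing means, respectively. We know of no other proof of the theorem considered here.

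Our tools are standard. Gossip preserves averages and contracts disagreement [Boyd et al., 2006]. These two facts underlie running consensus [Braca et al., 2008] and its use in bandits [Landgren et al., 2016, Wang and Xu, 2026]. Comparison with a centralized test is familiar from distributed sequential detection [Sahu and Kar, 2014, Li and Wang, 2016]. Garivier et al. [2016], among others, treat the difference of two arms as a random walk, and computing expected stopping times from the drift is due to Wald [1944]. What we add is the observation that averaging and the one-agent removal rule together make individual confidence intervals unnecessary.

**Contributions.** Theorem 1 is the original bound, for the original algorithm, both in expectation and with high probability. Its entire proof is Appendix B, and the only result it quotes is Hoeffding's inequality.

The remaining results go beyond the original analysis. Proposition 1 weakens the assumption on the graph and covers a timing detail of the pseudocode that the original proof does not address. Theorems 2 and 3 determine the leading constant. Theorem 4 disproves the clause allowing $Q=1$ on all balanced graphs. We do not revisit the information-theoretic lower bounds of Zhang et al. [2025a].

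Sections 2 and 3 recall the problem and the algorithm. Section 4 states the results, and the appendices contain complete proofs.

## 2 PROBLEM DESCRIPTION

There are $N$ agents, $K\ge2$ arms and $T\ge K$ time slots. The $n$-th pull of arm $i$ by agent $j$ pays $X_{i,j}^n\in[0,1]$. All rewards are independent. Their law depends only on $(i,j)$ and has mean $\mu_{i,j}$. The global mean $\mu_i=\frac1N\sum_j\mu_{i,j}$ has a unique maximizer $i^\star$, and $\Delta_i=\mu_{i^\star}-\mu_i$. Dropping the index $j$ from a reward or an estimate gives a vector in $\mathbb R^N$. We write $\bar x$ for the average of the coordinates of $x$.

The communication graph is strongly connected and has diameter $D$. The gossip matrix $W$ is doubly stochastic, and $W_{jl}>0$ only if $l=j$ or agent $j$ receives messages from agent $l$. Let $J$ be the matrix with all entries $1/N$, and assume that

$$\lambda_2:=\|W-J\|_2<1 .$$

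This holds whenever $W$ is irreducible with positive diagonal. For symmetric $W$, $\lambda_2$ is the second largest modulus of an eigenvalue. Remark 1 discusses other conventions.

**Individual and group regret:** Suppose that agent $j$ pulls arm $A_j(t)$ in slot $t$. The regrets are

$$\mathbb E[R_j^T]=T\mu_{i^\star}-\sum_{t=1}^T\mathbb E[\mu_{A_j(t)}],\qquad \mathbb E[R^T]=NT\mu_{i^\star}-\sum_{t=1}^T\sum_{j=1}^N\mathbb E[\mu_{A_j(t),j}].$$

In the algorithm below, all agents pull the same arm $A(t)$. With $R=\sum_{t=1}^T\Delta_{A(t)}$, it follows that

$$\mathbb E[R_j^T]=\mathbb E[R],\qquad \mathbb E[R^T]=N\,\mathbb E[R].\tag{1}$$

## 3 ALGORITHM

We recall the algorithm of Zhang et al. [2025a], with their confidence parameter $\delta=T^{-2}$. It has one further parameter $Q$. Put

$$L=\frac{\log T}{N},\qquad C=\frac{Q}{1-\lambda_2},\qquad U_n=\sqrt{\frac Ln}+\frac{C}{n+1}.$$

### 3.1 ROUND-ROBIN ELIMINATION (`DRRB-bandit`)

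Initially every arm is a candidate. In each round, the agents pull every candidate once, in a common order, and then exchange messages with their neighbors. Let $\tilde\mu_{i,j}^n$ be agent $j$'s estimate of $\mu_i$ after round $n$.

Round $n+1$ includes *test $n$*. In this test, agent $j$ *flags* candidate $i$ if some candidate $i'$ satisfies

$$\tilde\mu_{i',j}^n-\tilde\mu_{i,j}^n>2U_n.\tag{2}$$

An arm *passes* the test if no agent flags it. Flags are forwarded in every exchange. An arm first flagged in round $\rho$ is removed at the end of round $\rho+D$, unless it is the last candidate. By then the flag has reached everyone, so all agents keep the same candidates.

### 3.2 CONSENSUS ESTIMATION (`CES`)

The estimates are given by

$$\tilde\mu_i^1=X_i^1,\qquad (n+1)\,\tilde\mu_i^n=n\,W\tilde\mu_i^{n-1}+X_i^n\quad(n\ge2).\tag{3}$$

For the analysis, we draw all rewards in advance. Then (3) defines $\tilde\mu_i^n\in[0,1]^N$ for every $n$, even after arm $i$ has been removed.

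## 4 REGRET ANALYSIS

Fix a suboptimal arm $i$, which we suppress in the notation, and define

$$Y_n=X_{i^\star}^n-X_i^n,\qquad G_n=2\bar Y_1+\bar Y_2+\dots+\bar Y_n,\qquad a_n=2(n+1)\sqrt{L/n}.$$

The random walk $G_n$ has mean $(n+1)\Delta_i$ and does not depend on the graph. The following deterministic lemma reduces the analysis to this walk.

**Lemma 1.** *Let $Q\ge\sqrt N$, and suppose that $i$ and $i^\star$ are both candidates in test $n$.*

*(a) If $i$ passes the test, then $G_n\le a_n+2C$.*

*(b) If some agent flags $i^\star$ by comparison with $i$, then $G_n<-a_n$.*

*Proof Sketch of Lemma 1.* The agents' values of $(n+1)(\tilde\mu^n_{i^\star,j}-\tilde\mu^n_{i,j})$ average exactly to $G_n$, which gives (a). By induction, they stay within $2C$ of that average, which gives (b). See Appendix B.1.

### 4.1 UPPER BOUNDS

**Theorem 1** (Regret upper bound)**.** *Let $Q\ge\sqrt N$ and*

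$$B=\sum_{i:\Delta_i>0}\frac{16\log T}{N\Delta_i}+\sum_{i:\Delta_i>0}(D+1)\Delta_i+\frac{8Q(K-1)}{1-\lambda_2}.$$

*Then `DRRB-bandit` satisfies the following.*

*(i) Individual regret: $\mathbb E[R_j^T]\le B$ for every agent $j$.*

*(ii) Group regret: $\mathbb E[R^T]\le NB$.*

*(iii) With probability at least $1-(K-1)T^{-2}$, we have $R\le B$.*

The original statement has the slightly weaker values $B+1$, $NB+1$ and $1-2KN/T$.

*Proof Sketch of Theorem 1.* With high probability, no walk falls more than $a_n$ below its mean. Lemma 1(b) then keeps the optimal arm, and Lemma 1(a) limits the number of tests that any other arm can pass. See Appendix B.2.

The theorem extends in two ways. First, let $d_k$ be the largest $\ell_1$ norm of a row or column of $W^k-J$, and consider the condition

$$\sum_{k\ge0}d_k\le C.\tag{4}$$

Second, Section 3.1 makes a flagged arm wait $D$ rounds, as the original analysis does in its equation (16). The original pseudocode measures the wait in slots. A flag raised in slot $t$, with $s$ candidates, carries the label $t+sD$, and the arm is removed at the first end of a round at or after that slot. We call this the *slot rule*, with the understanding that each agent keeps the smallest label it has seen for an arm. If other arms leave during the wait, it can last longer than $D$ rounds.

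**Proposition 1** (Extensions of Theorem 1)**.** *Let $N\ge2$.*

*(a) Theorem 1 holds with (4) in place of $Q\ge\sqrt N$. Condition (4) holds whenever $Q\ge\min\{\sqrt N,\,3+\log N\}$.*

*(b) Under (4), Theorem 1 also holds for the slot rule, with the same $B$.*

**Remark 1.** Zhang et al. [2025a] obtain $Q$ and $\lambda_2$ from the mixing inequality in their Lemma 2. Applied to $W$ and its transpose, it reads $d_k\le Q\lambda_2^k$. This implies (4), however $\lambda_2\in[0,1)$ is defined, so Proposition 1 covers every case in which that inequality is valid. It is not valid with eigenvalues for general nonsymmetric $W$, because $W-J$ can be nilpotent and nonzero. Nor is it valid with $Q=1$ and $N\ge3$, because $d_0=2-2/N$.

Stopping the walk improves the constant.

**Theorem 2** (Sharper upper bound)**.** *Parts (i) and (ii) of Theorem 1 hold with 16 replaced by 4.*

### 4.2 LOWER BOUNDS

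The next two results concern `DRRB-bandit` itself. The first shows that Theorem 2 has the right constant.

**Theorem 3** (Exact leading term)**.** *For every fixed instance, graph and $Q\ge\sqrt N$,*

$$\lim_{T\to\infty}\frac{\mathbb E[R_j^T]}{\log T}=\sum_{i:\Delta_i>0}\frac4{N\Delta_i}.$$

Zhang et al. [2025a] set $Q=1$ when the graph is balanced, and $Q=\sqrt N$ otherwise. With the first choice, the regret bound itself can fail.

**Theorem 4** (Failure for small $Q$)**.** *Let $1\le Q=o(\log N)$, for example $Q=1$. For infinitely many $N$, there is a two-armed instance with deterministic rewards, a 3-regular undirected graph and a symmetric positive semidefinite $W$ such that, at $T=N^2$,*

$$R\ge N^2/\log N\qquad\text{and}\qquad B=O(N).$$

Thus the value $Q=3+\log N$ in Proposition 1 has the smallest order that works on all balanced graphs.

## 5 CONCLUSION

The regret of `DRRB-bandit` is governed by one centralized random walk for each suboptimal arm. Averaging explains why bad arms leave, and a bound on disagreement explains why the best arm stays. This gives a short proof of the regret theorem and identifies its leading constant.

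## A APPENDIX / PRELIMINARIES

**Lemma 2** [Hoeffding, 1963]**.** *Let $G$ be a sum of independent random variables taking values in intervals of lengths $c_1,\dots,c_m$. For $x>0$,*

$$\mathbb P(G\le\mathbb E[G]-x)\le\exp\Big(-2x^2\Big/\sum_kc_k^2\Big).$$

The next result is used only for the counterexample in Theorem 4.

**Lemma 3** [Marcus et al., 2015]**.** *There are arbitrarily large connected 3-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

## B APPENDIX / PROOF OF THE MAIN THEOREM

### B.1 PROOF OF LEMMA 1

Let $Z_n=(n+1)(\tilde\mu_{i^\star}^n-\tilde\mu_i^n)$. In these units, the threshold in (2) is $a_n+2C$, and (3) becomes

$$Z_1=2Y_1,\qquad Z_n=WZ_{n-1}+Y_n.\tag{5}$$

Since $W$ preserves averages, $\bar Z_n=G_n$.

(a) If $i$ passes, every coordinate of $Z_n$ is at most $a_n+2C$, and so is their average.

(b) Let $V_n=(I-J)Z_n=Z_n-G_n\mathbf 1$. Since $WJ=JW=J$, we have $V_n=(W-J)V_{n-1}+(I-J)Y_n$. Also $\|Y_n\|_2\le\sqrt N\le(1-\lambda_2)C$. Hence

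$$\|V_1\|_2\le2C,\qquad \|V_n\|_2\le\lambda_2\|V_{n-1}\|_2+(1-\lambda_2)C.$$

By induction, $\|V_n\|_2\le2C$ for all $n$. In particular,

$$|Z_{n,j}-G_n|\le2C\quad\text{for all }n,j.\tag{6}$$

If agent $j$ flags $i^\star$ by comparison with $i$, then $Z_{n,j}<-a_n-2C$, so $G_n<-a_n$. ∎

### B.2 PROOF OF THEOREM 1

**Step 1: Bound the walks from below.** Let $\mathcal E$ be the event that

$$G_n\ge(n+1)\Delta_i-a_n\quad\text{for all }i\ne i^\star\text{ and }n\le T.$$

The variable $G_n$ is a sum of $2Nn$ independent terms. Of these, $2N$ lie in intervals of length $2/N$ and the rest in intervals of length $1/N$, so the squared lengths add up to $2(n+3)/N$. By Lemma 2, each inequality in $\mathcal E$ fails with probability at most

$$\exp\Big(-\frac{Na_n^2}{n+3}\Big)=\exp\Big(-\frac{4(n+1)^2}{n(n+3)}\log T\Big)\le T^{-3}.$$

Thus $\mathbb P(\mathcal E^c)\le(K-1)T^{-2}$.

**Step 2: Count the pulls.** On $\mathcal E$, Lemma 1(b) shows that $i^\star$ is never flagged. If arm $i$ passes test $n$, Lemma 1(a) then gives $(n+1)\Delta_i\le2a_n+2C$. Multiply by $n/(n+1)$ and apply the AM–GM inequality:

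$$n\Delta_i\le4\sqrt{nL}+2C\le\frac{n\Delta_i}2+\frac{8L}{\Delta_i}+2C.$$

Hence $n\Delta_i\le16L/\Delta_i+4C$.

Now let $n\ge0$ be the number of tests that arm $i$ passes before it is first flagged or the horizon is reached. The arm is pulled at most $n+2$ times through the round of its first flag, and at most $D$ times afterwards. Since $\Delta_i\le1\le C$, on $\mathcal E$ we have

$$R\le\sum_{i:\Delta_i>0}\Big(\frac{16L}{\Delta_i}+4C+(D+2)\Delta_i\Big)\le B-3C(K-1).\tag{7}$$

This proves (iii). The event $\mathcal E^c$ contributes at most $T\,\mathbb P(\mathcal E^c)\le1$ to $\mathbb E[R]$. So $\mathbb E[R]\le B$, and (1) gives (i) and (ii). ∎

**Remark 2.** Recursion (3) follows the original pseudocode. The original appendix numbers the samples from zero, which gives $Z_0=Y_0$ and $G_n=\bar Y_0+\dots+\bar Y_n$. The proof covers that reading too: the mean is the same, the sum of squared lengths is smaller, and the slack in (7) pays for one more pull of each arm.

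## C APPENDIX / PROOFS OF THE FURTHER RESULTS

### C.1 PROOF OF PROPOSITION 1

**Part (a).** Appendix B uses $Q\ge\sqrt N$ only to obtain $C\ge1$ and (6). Under (4), we have $C\ge d_0\ge1$. Moreover, (5) gives

$$V_n=(W^{n-1}-J)Y_1+\sum_{k=1}^n(W^{n-k}-J)Y_k.$$

Thus $\|V_n\|_\infty\le d_{n-1}+\sum_{k<n}d_k\le2C$, which is (6).

By Cauchy–Schwarz, $d_k\le\sqrt N\lambda_2^k$, so (4) holds for $Q\ge\sqrt N$. Also $d_k\le2$. As in Duchi et al. [2012], split the sum at a mixing time, here $k_0=\lceil\log N/(2(1-\lambda_2))\rceil$. Since $\sqrt N\lambda_2^{k_0}\le1$,

$$\sum_kd_k\le2k_0+\frac1{1-\lambda_2}\le\frac{3+\log N}{1-\lambda_2}.$$

**Part (b), Step 1: The agents stay synchronized.** Let $s_r$ be the number of candidates in round $r$, and let $e_r$ be the last slot of that round. A label issued in round $\rho$ lies in $(e_{\rho-1}+Ds_\rho,\ e_\rho+Ds_\rho]$. As $s_r$ is nonincreasing, $e_{\rho+D-1}\le e_{\rho-1}+Ds_\rho$. The label is therefore not due before the end of round $\rho+D$. By then every agent holds it or a smaller one. Induction on the rounds shows that removals are simultaneous.

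Consequently, Appendix B.2 changes only in the count of pulls after the first flag. Work on $\mathcal E$. An arm first flagged in round $\rho$ is pulled in a round $r>\rho$ only if

$$e_{r-1}<e_\rho+Ds_\rho.\tag{8}$$

**Step 2: Long waits are rare.** Call such a pull *late* if $r>\rho+2D$. Among the arms with late pulls, let $\rho$ be the earliest round of a first flag, and put $u=\rho+2D$. By (8), $2Ds_u\le e_u-e_\rho<Ds_\rho$. Thus $s_u<s_\rho/2$, and in particular $s_\rho\ge3$.

Consider the arms first flagged before round $u$. Any late pull of one of them occurs in a round $r>u$ with

$$e_r=e_{r-1}+s_r<e_{u-1}+Ds_\rho+s_u=e_u+Ds_\rho.$$

Together these arms have at most $Ds_\rho$ late pulls. Set them aside and repeat the argument with the remaining arms. The successive values of $s_\rho$ start at no more than $K$, at least halve each time, and are all at least 3. Their sum is therefore at most $2K-3$.

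So there are at most $D(2K-3)$ late pulls. Each arm has at most $2D$ other pulls after its first flag, and (7) already counts $D$ of them. The bound (7) therefore increases by at most

$$D(K-1)+D(2K-3)=3D(K-1)-D.$$

**Step 3: The slack suffices.** We claim that $D\le C$. Choose $j,l$ such that a message needs $D$ hops to travel from $l$ to $j$. Then $(W^{D-1})_{jl}=0$. For $0\le k<D$, row $j$ of $W^k$ and column $l$ of $W^{D-1-k}$ are thus probability vectors with disjoint supports. Their $\ell_1$ distance is 2, so $d_k+d_{D-1-k}\ge2$. Summing over $k$ and using (4) proves the claim.

Since $1\le D\le C$, the increase in (7) is at most $3C(K-1)-1$. Hence $R\le B-1$ on $\mathcal E$, and the proof ends as before. ∎

### C.2 PROOF OF THEOREM 2

Fix $i\ne i^\star$. Let $\nu$ be the first $n\le T$ with $G_n>a_n+2C$, and let $\nu=T$ if there is none. Since $G_1\le2\le2C$, we have $\nu\ge2$. The event $\{\nu\ge k\}$ is independent of $Y_k$, which gives Wald's identity:

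$$\mathbb E[G_\nu]=\Delta_i+\sum_{k=1}^T\Delta_i\,\mathbb P(\nu\ge k)=\Delta_i(1+\mathbb E[\nu]).$$

On the other hand, $G_\nu\le G_{\nu-1}+1\le a_{\nu-1}+2C+1$ and $\nu^2/(\nu-1)\le\nu+2$. Hence

$$G_\nu\le2\sqrt{(\nu+2)L}+2C+1\le\frac{(\nu+2)\Delta_i}2+\frac{2L}{\Delta_i}+2C+1.$$

Taking expectations yields $\Delta_i\mathbb E[\nu]\le4L/\Delta_i+4C+2$.

On $\mathcal E$, Lemma 1 shows that arm $i$ is pulled at most $\nu+1+D$ times. Therefore

$$\mathbb E[R]\le\sum_{i:\Delta_i>0}\Big(\frac{4L}{\Delta_i}+(D+1)\Delta_i\Big)+(4C+2)(K-1)+1.$$

The last two terms add up to at most $8C(K-1)$. Now apply (1). ∎

### C.3 PROOF OF THEOREM 3

Theorem 2 gives the upper bound. For the lower bound, use the same rewards for every $T$, so that the sequences (3) do not depend on $T$. By (6) and the strong law of large numbers, almost surely $\tilde\mu_{i^\star,j}^n-\tilde\mu_{i,j}^n\to\Delta_i$ for all $i,j$. Consequently,

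$$\max_{i',j}\big(\tilde\mu_{i',j}^n-\tilde\mu_{i,j}^n\big)\to\Delta_i.$$

Fix such an outcome, an arm $i\ne i^\star$ and $\varepsilon>0$. This maximum is always at most 1, and it is at most $\Delta_i+\varepsilon$ beyond some $n_0$. For large $T$, we have $2U_n\ge1$ for all $n\le n_0$. Arm $i$ then passes every test with $n\le4L/(\Delta_i+\varepsilon)^2$. These tests take $O(\log T)$ slots, so they fit within the horizon.

Letting $\varepsilon\to0$ gives $\liminf_{T\to\infty}R/L\ge\sum_{i:\Delta_i>0}4/\Delta_i$ almost surely. Fatou's lemma completes the proof. ∎

### C.4 PROOF OF THEOREM 4

Take a large graph from Lemma 3, with adjacency matrix $M$, and let $W=I/2+M/6$. This matrix is symmetric, positive semidefinite and doubly stochastic. It satisfies $1-\lambda_2\ge1/2-\sqrt2/3>0$, so $m:=\lceil4C\rceil=o(\log N)$.

Let $H$ be the ball of radius $m$ around an agent $j$. Then $|H|\le3^{m+1}=N^{o(1)}$. At agents in $H$, let arms 1 and 2 pay 0 and 1, respectively. At all other agents, let them pay $1/(m+1)$ and 0. For large $N$, arm 1 is optimal, because

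$$\mu_1-\mu_2=\frac{1-|H|/N}{m+1}-\frac{|H|}N\ge\frac1{2(m+1)}.$$

By (3), each agent's coordinate of $\tilde\mu_1^n-\tilde\mu_2^n$ is a convex combination of the reward differences within distance $n-1$ of that agent. For $n\le m$, it is at most $1/(m+1)\le2U_n$. So arm 2 passes tests $1,\dots,m$. At agent $j$, the coordinate equals $-1$ for $n=m$, while

$$2U_m\le2\sqrt{2\log N/N}+\tfrac12<1.$$

Thus arm 1 is flagged by round $m+1$, strictly before any flag of arm 2. It is pulled at most $m+1+D$ times, and arm 2 remains as the last candidate. Since $D<N$, for large $N$ we obtain

$$R\ge\frac{N^2-m-1-D}{2(m+1)}\ge\frac{N^2}{\log N}.$$

In contrast, $B=O(m\log N/N+D+C)=O(N)$. ∎
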